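# A regularization method for variational inequalities and continuous *G*-nonexpansive mappings on convex graphs, without Property *G*, symmetry or transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Khuangsatung, Singta and Kangtunyakarn (2024) proved strong convergence of a regularization method for a *G*-variational inequality and finitely many *G*-nonexpansive mappings in a Hilbert space. Their graph is symmetric and transitive and has Property *G*, and these conditions force it to be complete. We extend their theorem to every directed graph whose edge set is convex and contains the loops. We assume that the mappings are continuous and that the projected step preserves edges; both conditions are automatic in their setting. If an undirected path joins the starting point to a solution, every weak cluster point of the iterates is a solution. If a directed path joins it to a nearest solution, the iterates converge strongly to that solution. They also converge strongly when the starting point is connected to a solution and is joined to each iterate by a directed path. The main tool is a demiclosedness principle that needs neither Property *G* nor closedness of the edge set. Examples show that continuity and edge preservation cannot be omitted, and that an undirected path alone does not give strong convergence.

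**Mathematics Subject Classification:** Primary 47H09; 47H10; secondary 47J25

**Keywords:** *G*-variational inequality; *G*-nonexpansive mapping; Demiclosedness principle; Regularization method; Directed graph

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $P_C$ be the metric projection onto $C$, and write $F(T)$ for the fixed-point set of a mapping $T$. Let $G$ be a directed graph with vertex set $C$ and edge set $E(G)\subseteq C\times C$. We call $G$ a *convex graph* if $E(G)$ is convex and contains every loop $(x,x)$.

Following Jachymski's work on contractions [2], Tiammee, Kaewkhao and Suantai [3] studied *$G$-nonexpansive* mappings. These are the mappings $T:C\to C$ such that

$$(x,y)\in E(G)\quad\Longrightarrow\quad (Tx,Ty)\in E(G)\ \text{ and }\ \|Tx-Ty\|\le\|x-y\|.$$

They obtained a graph version of the convergence theorem of Halpern [7] and Wittmann [8]. It assumes *Property $G$*: every sequence in $C$ with weak limit $x$ has a subsequence $\{x_{n_k}\}$ with $(x_{n_k},x)\in E(G)$ for all $k$. Kangtunyakarn [4] treated finite families $T_1,\dots,T_N$ by combining them into a single mapping $S$, the $G$-$S$-mapping.

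In 2020, Kangtunyakarn [5] introduced the *$G$-variational inequality* for an operator $A:C\to H$. Its solution set is

$$G\text{-}VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ whenever }(x,y)\in E(G)\}.$$

This set contains the classical solution set $VI(C,A)$, for which the inequality is required for all $y\in C$. For $\alpha>0$, the operator $A$ is *$G$-$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on every edge $(x,y)$.

In 2024, Khuangsatung, Singta and Kangtunyakarn [1] proposed the method

$$x_0=u\in C,\qquad x_{n+1}=P_C(I-\lambda A)\big(\beta_nu+(1-\beta_n)Sx_n\big),\quad n\ge0. \tag{1}$$

Their Theorem 3.1 gives strong convergence to the common solution $x^*$ nearest to $u$. Besides convexity of the graph and conditions on the parameters, it assumes the following.

- The graph is symmetric and transitive and has Property $G$.
- The operator $A$ has a zero, $\bigcap_iF(T_i)$ is a dominating set, and each of $\bigcap_iF(T_i)$ and $G\text{-}VI(C,A)$ spans a complete subgraph.
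- The pairs $(u,T_1u)$ and $(T_ix,T_{i+1}x)$ are edges for all $i<N$ and $x\in C$.
- The pairs $(x_n,x^*)$ and $(x_n,u)$ are edges for all $n\ge0$.

The first item is very restrictive. Property $G$ alone makes every $G$-nonexpansive mapping nonexpansive, and together with symmetry and transitivity it gives $E(G)=C\times C$ (Lemma 2.3).

Two other lines of work avoid Property $G$. Sripattanet and Kangtunyakarn [6] obtained a strong convergence theorem without it for a different, intermixed, scheme. For partial orders there are existence theorems that start from a point comparable with its image; see Bin Dehaish and Khamsi [9] and Espínola and Wiśnicki [10].

We study (1) on an arbitrary convex graph, with the parameter conditions of [1]. We assume that the $T_i$ and $A$ are continuous, that $P_C(I-\lambda A)$ preserves edges, and that an undirected path joins $u$ to the set $\Omega=\bigcap_iF(T_i)\cap VI(C,A)$. Under the hypotheses of [1] these assumptions hold, and $\Omega$ is the solution set used there. Our contributions are as follows.

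- Every weak cluster point of (1) lies in $\Omega$. This rests on a demiclosedness principle for convex graphs (Lemma 2.7).
- One directed path between $u$ and a nearest point $x^*$ of $\Omega$ gives $x_n\to x^*$. Thus, of the four items above, the single edge $(u,x^*)$ is enough.
- Strong convergence also holds if directed paths join $u$ to all the iterates. This can be guaranteed by conditions on $u$ and its images alone (Corollary 3.3).
- The theorem covers mappings that are not uniformly continuous on bounded sets, so it cannot be obtained from the theory of nonexpansive mappings by an equivalent renorming.

The proof uses a norm built from the edges, a variant of the decomposition norms of ordered Banach spaces (see [14]). It need not be equivalent to the Hilbert norm, so Browder's demiclosedness principle [11] and Bruck's averaging of approximate fixed points [12] do not apply directly. We replace affine averages by approximately fixed metric midpoints, a device due to Maurey [13], and show that these are close to the affine averages in the Hilbert norm.

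Section 2 contains the lemmas, Section 3 the convergence theorem and its consequences, and Section 4 the examples.

## 2 Preliminaries

From now on $G$ is a convex graph on $C$. We use the following notation.

- The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence in $H$.
- We write $x\preceq y$ if there is a finite directed path from $x$ to $y$. Two points are *comparable* if $x\preceq y$ or $y\preceq x$.
- The *component* of $x$ consists of the points joined to $x$ by a finite path whose edges may be used in either direction.
- The set $\Gamma(u)$ is the norm closure of the set of points comparable with $u$.

For $w\in C$ and $t\in[0,1]$, the mapping $\xi\mapsto(1-t)w+t\xi$ preserves edges. Applying it to a path that starts at $w$ shows that components are convex. An edge-preserving mapping that sends one point of a component $D$ into $D$ sends all of $D$ into $D$.

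Two directed paths can be padded with loops to have the same number of edges, and then averaged. Hence $\{x:u\preceq x\}$ and $\{x:x\preceq u\}$ are convex. So $\Gamma(u)$ is a union of two closed convex sets, and it is weakly closed.

**Definition 2.1** ([4]) Let $T_1,\dots,T_N:C\to C$. For $1\le k\le N$, let $\alpha_1^k,\alpha_2^k,\alpha_3^k\ge0$ have sum $1$. Put $\mathcal L_0=I$ and

$$\mathcal L_k=\alpha_1^kT_k\mathcal L_{k-1}+\alpha_2^k\mathcal L_{k-1}+\alpha_3^kI. \tag{2}$$

The *$G$-$S$-mapping* is $S=\mathcal L_N$.

Compositions and convex combinations of $G$-nonexpansive mappings are $G$-nonexpansive. In particular, $S$ is $G$-nonexpansive if every $T_i$ is.

The next lemma is standard (cf. [15]).

**Lemma 2.2** *Let $a_n,c_n\ge0$ and $t_n\in[0,1]$, with $\sum t_n=\infty$ and $\sum c_n<\infty$, and let $\{b_n\}$ be bounded. If $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$, then $\limsup a_n\le\limsup b_n$.*

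*Proof* If $b_k\le b$ for $k\ge m$, then $a_n-b\le|a_m-b|\prod_{k=m}^{n-1}(1-t_k)+\sum_{k\ge m}c_k$ for $n>m$. Let $n\to\infty$, then $m\to\infty$, and then $b\downarrow\limsup b_n$. ∎

The following two lemmas relate our setting to that of [1].

**Lemma 2.3** *Suppose that Property $G$ holds. Then every $G$-nonexpansive mapping is nonexpansive. If $G$ is also symmetric and transitive, then $E(G)=C\times C$.*

*Proof* For each $x\in C$ there is $r_x>0$ such that $(y,x)\in E(G)$ whenever $y\in C$ and $\|y-x\|<r_x$. Otherwise some sequence converging to $x$ would violate Property $G$.

Let $T$ be $G$-nonexpansive, let $x,y\in C$, and put $g(t)=\|T(x+t(y-x))-Tx\|$. For each $t\in[0,1]$ and all $t'\in[0,1]$ close enough to $t$, we have $|g(t')-g(t)|\le|t'-t|\,\|y-x\|$. Thus $g$ is continuous, and the largest $t$ with $g(t)\le t\|y-x\|$ is $1$. This proves the first assertion.

In the symmetric transitive case, $E(G)$ is an equivalence relation whose classes are open in $C$. Since $C$ is connected, there is only one class. ∎

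**Lemma 2.4** (cf. [5]) *Let $A$ be $G$-$\alpha$-inverse strongly monotone. If $A^{-1}(0)\neq\emptyset$ and $G\text{-}VI(C,A)\times G\text{-}VI(C,A)\subseteq E(G)$, then $G\text{-}VI(C,A)=VI(C,A)=A^{-1}(0)$.*

*Proof* Clearly $A^{-1}(0)\subseteq VI(C,A)\subseteq G\text{-}VI(C,A)$. If $x\in G\text{-}VI(C,A)$ and $Aq=0$, then $(x,q)$ is an edge. Hence $0\le\langle Ax,q-x\rangle\le-\alpha\|Ax\|^2$. ∎

For $\kappa\ge0$ and $a\in H$, consider the convex set

$$B_\kappa(a)=\{a'\in H:\|a'\|^2+\kappa\|a-a'\|^2\le\|a\|^2\}.$$

Note that $B_\kappa(sa)=sB_\kappa(a)$ for $s>0$. We say that $U:C\to C$ has *type $\kappa$* if it preserves edges and $Uy-Ux\in B_\kappa(y-x)$ for every edge $(x,y)$. Type $0$ means $G$-nonexpansive.

**Lemma 2.5** *Let $A$ be $G$-$\alpha$-inverse strongly monotone, let $0<\lambda<2\alpha$, and put $Q=P_C(I-\lambda A)$. Then $F(Q)=VI(C,A)$. If $Q$ preserves edges, it has type $\kappa$ for some $\kappa>0$.*

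*Proof* The first assertion is the variational characterization of $P_C$. For an edge $(x,y)$, put $v=y-x$, $v_1=v-\lambda(Ay-Ax)$ and $v_2=Qy-Qx$. The assumption on $A$ and the firm nonexpansiveness of $P_C$ give

$$\|v_1\|^2\le\|v\|^2-\frac{2\alpha-\lambda}{\lambda}\|v-v_1\|^2,\qquad \|v_2\|^2\le\|v_1\|^2-\|v_1-v_2\|^2.$$

So we may take $\kappa=\frac12\min\{1,(2\alpha-\lambda)/\lambda\}$. ∎

We now attach a norm to a component $D$. The set

$$K=\{s(y-x):s\ge0,\ x,y\in D,\ (x,y)\in E(G)\}$$

is a convex cone, and the linear space $X=K-K$ contains $D-D$. Neither $K$ nor $X$ need be closed. For $v\in X$, define

$$\|v\|_G^2=\inf\{2\|a\|^2+2\|b\|^2:v=a-b,\ a,b\in K\}.$$

By the parallelogram law,

$$\|v\|_G^2=\|v\|^2+\nu(v)^2,\qquad \nu(v)=\inf\{\|a+b\|:v=a-b,\ a,b\in K\}. \tag{3}$$

Since $\nu$ is a seminorm, $\|\cdot\|_G$ is a norm on $X$. It satisfies $\|v\|\le\|v\|_G$ on $X$ and $\|v\|_G\le\sqrt2\|v\|$ on $K\cup(-K)$. From (3) and the convexity of $\nu^2$ we obtain

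$$\Big\|\frac{v+v'}2\Big\|_G^2+\Big\|\frac{v-v'}2\Big\|^2\le\frac12\|v\|_G^2+\frac12\|v'\|_G^2. \tag{4}$$

The second term on the left involves only the Hilbert norm.

**Lemma 2.6** *Let $U$ have type $\kappa\ge0$ and map the component $D$ into itself. Then, for all $x,y\in D$,*

$$\|Ux-Uy\|_G^2+\kappa\|(x-y)-(Ux-Uy)\|^2\le\|x-y\|_G^2. \tag{5}$$

*If $x$ and $y$ are comparable, then also $\|Ux-Uy\|\le\|x-y\|$.*

*Proof* Write $x-y=a-b$ with $a,b\in K$. An edge can be shortened by averaging it with a loop. So there are edges $(a^0,a^1)$ and $(b^0,b^1)$ in $D$ and a common $s>0$ such that $a=s(a^1-a^0)$ and $b=s(b^1-b^0)$. Put

$$r=2s,\qquad c=\tfrac12(a^0+b^0),\qquad c'=\tfrac12(a^1+b^0),\qquad c''=\tfrac12(a^0+b^1).$$

Then $(c,c')$ and $(c,c'')$ are edges in $D$, with $a=r(c'-c)$ and $b=r(c''-c)$.

We place small copies of these two edges along the segment from $y$ to $x$. For $m\ge1$, let $\varepsilon=r/(m+r)$ and

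$$h_j(\xi)=(1-\varepsilon)\Big(y+\frac jm(x-y)\Big)+\varepsilon\xi,\qquad 0\le j\le m.$$

Each $h_j$ preserves edges and maps $D$ into $D$. For $j<m$,

$$h_j(c')-h_j(c)=\frac a{m+r},\qquad h_j(c'')-h_j(c)=\frac b{m+r},\qquad h_j(c')=h_{j+1}(c'').$$

Define

$$a_m=\frac{m+r}m\sum_{j=0}^{m-1}\big(Uh_j(c')-Uh_j(c)\big),\qquad b_m=\frac{m+r}m\sum_{j=0}^{m-1}\big(Uh_j(c'')-Uh_j(c)\big).$$

The vector $a_m$ is an average of $m$ elements of the convex set $K\cap B_\kappa(a)$, so it belongs to that set. Likewise $b_m\in K\cap B_\kappa(b)$. Their difference telescopes:

$$a_m-b_m=\frac{m+r}m\big(Uh_m(c'')-Uh_0(c'')\big).$$

Fix an undirected path from $y$ to $c''$, and let $L$ be the sum of the lengths of its edges. Its image under $Uh_0$ is a path from $Uy$ to $Uh_0(c'')$ of length at most $\varepsilon L$. Hence $\|Uh_0(c'')-Uy\|_G\le\sqrt2\,\varepsilon L$, which tends to $0$ as $m\to\infty$. In the same way, $\|Uh_m(c'')-Ux\|_G\to0$. Therefore

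$$\|(a_m-b_m)-(Ux-Uy)\|_G\to0. \tag{6}$$

On the other hand,

$$\begin{aligned}
\|a_m-b_m\|_G^2+\kappa\|(a-b)-(a_m-b_m)\|^2
&\le2\|a_m\|^2+2\|b_m\|^2+2\kappa\|a-a_m\|^2+2\kappa\|b-b_m\|^2\\
&\le2\|a\|^2+2\|b\|^2.
\end{aligned}$$

Letting $m\to\infty$ and taking the infimum over $a,b$ proves (5).

If $y\preceq x$, then $x-y\in K$, and we may take $a=x-y$ and $b=0$. Then $b_m=0$ and $\|a_m\|\le\|x-y\|$, so (6) gives the last assertion. ∎

The next lemma is our substitute for Property $G$. The residual is measured in $\|\cdot\|_G$, while weak convergence and continuity refer to $H$.

**Lemma 2.7** (Demiclosedness principle) *Let $T:C\to C$ be $G$-nonexpansive. Let $B$ be a convex subset of a component $D$, with $T(B)\subseteq B$ and with finite $\|\cdot\|_G$-diameter $d$. Suppose that*

$$\{v_k\}\subseteq B,\qquad \|v_k-Tv_k\|_G\to0,\qquad v_k\rightharpoonup w.$$

*If $T$ is continuous at $w$, then $Tw=w$.*

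*Proof* We have $T(D)\subseteq D$, so $T$ is $\|\cdot\|_G$-nonexpansive on $D$ by Lemma 2.6. Call a sequence $\{\xi_k\}\subseteq B$ *almost fixed* if $\|\xi_k-T\xi_k\|_G\to0$.

We first claim that, for any two almost fixed sequences $\{\xi_k\}$ and $\{\eta_k\}$, there is an almost fixed sequence $\{\zeta_k\}$ with

$$\|\zeta_k-\tfrac12(\xi_k+\eta_k)\|\to0. \tag{7}$$

Choose positive numbers $\delta_k\to0$ that bound both $\|\xi_k-T\xi_k\|_G$ and $\|\eta_k-T\eta_k\|_G$. Fix $k$ and omit it from the notation. Put

$$t=\min\{1,\sqrt\delta\},\qquad c=\tfrac12(\xi+\eta),\qquad \rho=\tfrac12\|\xi-\eta\|_G,\qquad \Phi x=tc+(1-t)Tx.$$

If $x\in B$ and $\|x-\xi\|_G\le\rho+\delta/t$, then $\Phi x\in B$ and

$$\|\Phi x-\xi\|_G\le t\rho+(1-t)\big(\|x-\xi\|_G+\delta\big)\le\rho+\delta/t.$$

The same holds with $\eta$ in place of $\xi$. So every iterate $\Phi^jc$ lies within $\|\cdot\|_G$-distance $\rho+\delta/t$ of both $\xi$ and $\eta$.

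Take $\zeta=\Phi^jc$, where $j\ge1$ satisfies $(1-t)^j\le t$. Since $\Phi$ is a $(1-t)$-contraction for $\|\cdot\|_G$,

$$\|\zeta-T\zeta\|_G\le\|\zeta-\Phi\zeta\|_G+t\|c-T\zeta\|_G\le2td.$$

Applying (4) to $\zeta-\xi$ and $\eta-\zeta$ gives

$$\rho^2+\|\zeta-c\|^2\le(\rho+\delta/t)^2.$$

As $k\to\infty$, both $t$ and $\delta/t$ tend to $0$, while $\rho\le d/2$. This proves the claim.

By induction, given $2^r$ almost fixed sequences, there is an almost fixed sequence whose Hilbert distance from their average tends to $0$.

Now pass to a subsequence such that $|\langle v_k-w,v_l-w\rangle|\le1/l$ whenever $k<l$. Since $\|v_k-w\|\le d$, expanding the square gives, for each fixed $r$,

$$\limsup_{k\to\infty}\Big\|2^{-r}\sum_{j=1}^{2^r}v_{k+j}-w\Big\|^2\le2^{-r}d^2.$$

The $2^r$ shifted sequences $\{v_{k+j}\}_k$ are almost fixed. Hence there is $w_r\in B$ with

$$\|w_r-w\|\le(d+1)2^{-r/2},\qquad \|w_r-Tw_r\|\le2^{-r}.$$

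Thus $w_r\to w$ and $Tw_r\to w$. Continuity at $w$ gives $Tw=w$. ∎

## 3 Main results

We now prove the convergence theorem for (1). The graph is not assumed to be symmetric or transitive, to have a closed edge set, or to have Property $G$.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $G$ be a convex graph on $C$. Let $T_1,\dots,T_N:C\to C$ be continuous and $G$-nonexpansive. Let $S$ be their $G$-$S$-mapping, with $\alpha_1^k\in(0,1)$ for $k<N$ and $\alpha_1^N\in(0,1]$. Let $A:C\to H$ be continuous and $G$-$\alpha$-inverse strongly monotone, let $\lambda\in(0,2\alpha)$, and suppose that $Q=P_C(I-\lambda A)$ preserves edges. Let $u\in C$ be a point whose component meets*

$$\Omega=\bigcap_{i=1}^NF(T_i)\cap VI(C,A).$$

*Generate $\{x_n\}$ by (1), where $\{\beta_n\}\subseteq[0,1]$ satisfies*

(i) *$\beta_n\to0$ and $\sum\beta_n=\infty$;*

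(ii) *$\sum|\beta_{n+1}-\beta_n|<\infty$.*

*Then the following hold.*

(a) *The sequence $\{x_n\}$ is bounded, and all its weak cluster points lie in $\Omega$. In particular, they solve the $G$-variational inequality.*

(b) *For every $p\in\Omega\cap\Gamma(u)$,*

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|u-p\|^2-\operatorname{dist}(u,\Omega)^2. \tag{8}$$

*Hence, if a point $x^*$ of $\Omega$ nearest to $u$ is comparable with $u$, or merely lies in $\Gamma(u)$, then $x_n\to x^*$.*

(c) *If $x_n$ is comparable with $u$ for all large $n$, or merely $\operatorname{dist}(x_n,\Gamma(u))\to0$, then $\Omega\cap\Gamma(u)$ has a unique point nearest to $u$, and $\{x_n\}$ converges strongly to it.*

*Proof* Let $D$ be the component of $u$, with its norm $\|\cdot\|_G$, and fix $q\in\Omega\cap D$. Put $T=SQ$ and $y_n=\beta_nu+(1-\beta_n)Sx_n$. Then

$$x_{n+1}=Qy_n,\qquad y_{n+1}=\beta_{n+1}u+(1-\beta_{n+1})Ty_n. \tag{9}$$

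By Lemma 2.5, $Q$ has type $\kappa$ for some $\kappa>0$. The mappings $T_i$, $S$, $Q$ and $T$ are continuous and $G$-nonexpansive, and they fix $q$. So they map $D$ into itself, and Lemma 2.6 applies to them. Consequently they leave invariant the convex set

$$B=\{x\in D:\|x-q\|_G\le\|u-q\|_G\}.$$

This set has finite $\|\cdot\|_G$-diameter $d$ and contains every $x_n$ and $y_n$. In particular, both sequences are bounded in $H$.

*Step 1: the residuals tend to zero.* For $n\ge1$, (9) gives

$$\|y_{n+1}-y_n\|_G\le(1-\beta_{n+1})\|y_n-y_{n-1}\|_G+|\beta_{n+1}-\beta_n|\,\|u-Ty_{n-1}\|_G. \tag{10}$$

The last norm is at most $d$, so $\|y_{n+1}-y_n\|_G\to0$ by Lemma 2.2. Since $\|y_{n+1}-Ty_n\|_G\le\beta_{n+1}d$, we obtain

$$\|y_n-Ty_n\|_G\to0. \tag{11}$$

Applying (5) to $Q$ and then to $S$, we also obtain

$$\kappa\|y_n-x_{n+1}\|^2\le\|y_n-q\|_G^2-\|Qy_n-q\|_G^2\le\|y_n-q\|_G^2-\|Ty_n-q\|_G^2\to0. \tag{12}$$

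*Step 2: proof of (a).* Let $w$ be a weak cluster point of $\{x_n\}$. By (12), it is a weak cluster point of $\{y_n\}$. Lemma 2.7 and (11) give $SQw=w$. We must show that $Q$ and each $T_i$ fix $w$.

The point $w$ need not lie in $D$, so we use a lower semicontinuous envelope. For $x\in C$, put

$$\varphi(x)=\inf\Big\{\liminf_{k\to\infty}\|\xi_k-q\|_G^2:\ \xi_k\in D,\ \xi_k\to x\Big\},$$

with $\inf\emptyset=\infty$. By (3), $\varphi$ is the sum of $\|\cdot-q\|^2$ and the lower semicontinuous envelope of a nonnegative convex function. Hence $\varphi$ is strictly convex on the convex set where it is finite. Since $B$ is convex, $w$ lies in its norm closure, and so $\varphi(w)<\infty$.

By (5) and continuity,

$$\varphi(T_ix)\le\varphi(x),\qquad \varphi(Qx)+\kappa\|x-Qx\|^2\le\varphi(x)\qquad(x\in C).$$

Convexity and induction in (2) give $\varphi(\mathcal L_kx)\le\varphi(x)$ for all $k$. Therefore

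$$\varphi(w)=\varphi(SQw)\le\varphi(Qw)\le\varphi(w)-\kappa\|w-Qw\|^2.$$

Thus $Qw=w$, and so $Sw=w$.

Suppose that $\varphi(\mathcal L_kw)=\varphi(w)$, as is the case for $k=N$. By (2), $\mathcal L_kw$ is a convex combination of $T_k\mathcal L_{k-1}w$, $\mathcal L_{k-1}w$ and $w$. At each of these points $\varphi$ is at most $\varphi(w)$. By strict convexity, those with a positive coefficient all equal $\mathcal L_kw$. In particular $T_k\mathcal L_{k-1}w=\mathcal L_kw$, which forces $\varphi(\mathcal L_{k-1}w)=\varphi(w)$. By downward induction, these conclusions hold for all $k=N,\dots,1$.

Now suppose that $\mathcal L_{k-1}w=w$, as is the case for $k=1$. If $k<N$, then $\alpha_2^k+\alpha_3^k>0$, so $\mathcal L_kw=w$ by the preceding paragraph. If $k=N$, then $\mathcal L_kw=Sw=w$. In both cases $T_kw=\mathcal L_kw=w$. By upward induction, every $T_k$ fixes $w$. Hence $w\in\Omega$, which proves (a).

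*Step 3: an inequality in the Hilbert norm.* Let $p\in\Omega\cap\Gamma(u)$. We claim that

$$\|Ty_n-p\|\le\|y_n-p\|\qquad(n\ge0). \tag{13}$$

Let $Y_n(\xi)$ be the point $y_n$ obtained when $\xi$ replaces $u$ throughout (1). The mapping $Y_n$ is built from $I$, $S$ and $Q$ by compositions and convex combinations. So it is continuous, preserves edges and fixes $p$.

Choose points $\xi_k\to p$ comparable with $u$. Then $Y_n(\xi_k)$ is comparable with $Y_n(u)=y_n\in D$, and Lemma 2.6 gives

$$\|Ty_n-TY_n(\xi_k)\|\le\|y_n-Y_n(\xi_k)\|.$$

Letting $k\to\infty$ proves (13).

*Step 4: proof of (b).* Put $\ell=\liminf\|u-x_n\|$. By (11) and (12), we also have $\ell=\liminf\|u-Ty_n\|$. For $p\in\Omega\cap\Gamma(u)$ and $\beta=\beta_{n+1}$, (9) and (13) give

$$\begin{aligned}
\|y_{n+1}-p\|^2&=\beta\|u-p\|^2+(1-\beta)\|Ty_n-p\|^2-\beta(1-\beta)\|u-Ty_n\|^2\\
&\le(1-\beta)\|y_n-p\|^2+\beta\big(\|u-p\|^2-(1-\beta)\|u-Ty_n\|^2\big).
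\end{aligned}$$

By Lemma 2.2 and (12),

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|u-p\|^2-\ell^2. \tag{14}$$

Choose a subsequence with $\|u-x_{n_k}\|\to\ell$ and $x_{n_k}\rightharpoonup z$. By (a) and weak lower semicontinuity of the norm,

$$z\in\Omega,\qquad \|u-z\|\le\ell. \tag{15}$$

Thus $\ell\ge\operatorname{dist}(u,\Omega)$, and (14) implies (8).

*Step 5: proof of (c).* Suppose that $\operatorname{dist}(x_n,\Gamma(u))\to0$. Since $\Gamma(u)$ is weakly closed, the point $z$ in (15) lies in $\Gamma(u)$. Taking $p=z$ in (14) gives $x_n\to z$, and hence $\ell=\|u-z\|$. Now (14) reads

$$\|u-z\|^2+\|z-p\|^2\le\|u-p\|^2\qquad\big(p\in\Omega\cap\Gamma(u)\big).$$

So $z$ is the unique point of $\Omega\cap\Gamma(u)$ nearest to $u$. ∎

Combining part (b) with Lemma 2.4 gives a statement in terms of the solution set of [1].

**Corollary 3.2** *Let $G$, $T_i$, $S$, $A$, $\lambda$ and $\{\beta_n\}$ be as in Theorem 3.1, including the continuity and edge-preservation assumptions. Suppose that $A^{-1}(0)\ne\emptyset$ and $G\text{-}VI(C,A)\times G\text{-}VI(C,A)\subseteq E(G)$. Let $x^*$ be a point of $\bigcap_iF(T_i)\cap G\text{-}VI(C,A)$ nearest to $u$. If $(u,x^*)\in E(G)$, then the sequence (1) converges strongly to $x^*$.*

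The hypothesis of part (c) can be ensured before the iteration starts.

**Corollary 3.3** *Under the assumptions of Theorem 3.1, suppose that $u\preceq Qu$ and $u\preceq T_iu$ for all $i$. Then $\{x_n\}$ converges strongly to the point of $\Omega\cap\Gamma(u)$ nearest to $u$. The same holds if all these relations are reversed.*

*Proof* If $u\preceq x$, then $u\preceq T_iu\preceq T_ix$ and $u\preceq Qu\preceq Qx$. So the convex set $\{x:u\preceq x\}$ is invariant under the $T_i$, $S$ and $Q$. It therefore contains every $x_n$, and part (c) applies. The reversed case is identical. ∎

For $A=0$, the mapping $Q$ is the identity on $C$, and we obtain the following.

**Corollary 3.4** *Let $G$, $T_i$, $S$ and $\{\beta_n\}$ be as in Theorem 3.1. Let $x^*$ be a point of $\bigcap_iF(T_i)$ nearest to $u$, and suppose that $x^*$ is comparable with $u$. Then the sequence*

$$x_0=u,\qquad x_{n+1}=\beta_nu+(1-\beta_n)Sx_n$$

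*converges strongly to $x^*$.*

*Remark 1* Theorem 3.1 relates to the earlier results as follows.

1. Under the hypotheses of [1, Theorem 3.1], the graph is complete by Lemma 2.3. Then the $T_i$ and $A$ are Lipschitz, $Q$ preserves edges, $G\text{-}VI(C,A)=VI(C,A)$ and $\Gamma(u)=C$. That theorem is therefore a special case of part (b).
2. For parameters satisfying (i) and (ii), Corollary 3.4 extends the Halpern theorems of [3, 4]. It replaces Property $G$ by continuity, which Property $G$ implies. It needs no transitivity and imposes no condition on the later iterates.
3. Equality holds in (8) when $G$ is complete and $\Omega$ is an affine subspace, by the Pythagorean theorem.
4. On a general directed graph, $G\text{-}VI(C,A)$ can be larger than $VI(C,A)$. The limits in Theorem 3.1 solve both problems, but the nearest-point assertions concern $\Omega$.

*Remark 2* The argument of Sabach and Shtern [16] gives a residual bound that does not depend on the graph. In Theorem 3.1, let $\beta_n=2/(n+2)$ and let $p\in\Omega$ be comparable with $u$. Put $R=\|u-p\|$. The vectors $u-p$ and $Ty_n-p$ lie both in $K$ or both in $-K$, and by (9) and (13) they have norm at most $R$. Hence $\|u-Ty_n\|_G\le2R$. Since $y_0=u$, induction in (10) gives $\|y_n-y_{n-1}\|_G\le4R/(n+2)$ for $n\ge1$. Therefore

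$$\|y_n-SQy_n\|\le\frac{8\|u-p\|}{n+3}\qquad(n\ge0).$$

## 4 Examples

We write $e_j$ for the unit vectors of $\ell_2$ and $x(j)$ for the coordinates of $x$. In all the examples $N=1$ and $\alpha_1^1=1$, so that $S=T_1$, and $\beta_n=1/(n+2)$.

The first example satisfies Theorem 3.1 but lies outside the theory of nonexpansive mappings and monotone operators.

*Example 4.1* Let $C=\{x\in\ell_2:x(1)\ge x(2)\ge\dots\ge0\}$ and

$$E(G)=\{(x,y)\in C\times C:y-x\in C,\ \|y-x\|\le1\}.$$

Take $\lambda=1$ and define

$$f(x)=\sup_{j\ge1}\sqrt j\,\big(x(j)-x(j+1)\big),\qquad T_1x=f(x)e_1,\qquad Ax=\max\{x(1)-x(2)-1,0\}\,e_1.$$

Then (1) converges strongly to $P_\Omega u=e_1$ for every $u\in C$ with $u(1)-u(2)\ge1$.

*Solution.* The graph is convex. For $x,a\in C$ we have $0\le f(x+a)-f(x)\le f(a)\le\|a\|$, so $T_1$ is $G$-nonexpansive. Moreover,

$$j\,x(j)^2\le2\sum_{i\ge j/2}x(i)^2,$$

and the right side tends to $0$ uniformly on compact subsets of $C$. On such sets $f$ is therefore a uniform limit of finite maxima of continuous functions. Hence $T_1$ is continuous.

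For $x,a\in C$ we have $A(x+a)-Ax=\delta e_1$ with $0\le\delta\le a(1)-a(2)$. So the continuous operator $A$ is $G$-$1$-inverse strongly monotone. Also $I-A$ maps $C$ into $C$ and preserves edges, and thus $Q=I-A$. We find $\Omega=\{te_1:0\le t\le1\}$. If $u(1)-u(2)\ge1$, then $P_\Omega u=e_1$ and $u-e_1\in C$. Subdividing the segment from $e_1$ to $u$ shows that $e_1\preceq u$, and Theorem 3.1(b) applies. ∎

*Remark 3* Example 4.1 has the following features.

1. The graph is neither symmetric nor transitive. The sequence $\{e_1/n\}$ shows that Property $G$ fails.
2. Let $a_j=j^{-1/2}(e_1+\dots+e_j)$ and $b_j=a_j+\frac12j^{-1/2}e_{j+1}$. Then $\|a_j-b_j\|\to0$, $f(a_j)=1$ and $f(b_j)\to\frac12$. So $T_1$ is not uniformly continuous on bounded sets, and no equivalent norm makes it nonexpansive.
3. The operator $A$ is not monotone: $\langle Ax-Ay,x-y\rangle=-2$ for $x=3e_1$ and $y=4e_1+3e_2$.
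4. The admissible starting point $u=2e_1+e_2+\dots+e_9$ is not comparable with $T_1u=3e_1$.

In the remaining examples the graph is convex and transitive, and its edge set is closed. In the next two, the coordinates of $\ell_2$ are indexed from $0$, and $z_j=e_0+e_j$ for $j\ge1$.

*Example 4.2* (An edge to an arbitrary solution does not give strong convergence.) Let $C=H=\ell_2\times\mathbb R$ and $A=0$. Let $(x,y)$ be an edge when $y-x$ lies in the cone

$$L=\{(\sigma,h):h\ge0,\ \langle\sigma,z_j\rangle\ge2h\text{ for all }j\ge1\}.$$

Put $\zeta(r)=z_j$ for $2^{-j}<r\le2^{1-j}$, and $\zeta(r)=0$ for $r\notin(0,1]$. Define

$$g(h)=\int_0^h\zeta(r)\,dr,\qquad T_1(\sigma,h)=(\sigma-g(h),0),\qquad u=(0,1).$$

The assumptions of Theorem 3.1 hold and an edge joins a solution to $u$, but $\{x_n\}$ has no strongly convergent subsequence.

*Solution.* The mapping $T_1$ is Lipschitz. Along an edge with difference $(\sigma,h)\in L$, the increment of $g$ is $\gamma=\sum c_jz_j$, where $c_j\ge0$ and $\sum c_j\le h$. Since $\langle z_i,z_j\rangle\le2$, we have $\langle\sigma-\gamma,z_i\rangle\ge0$ for all $i$. Thus $(\sigma-\gamma,0)\in L$ and

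$$\|\sigma\|^2-\|\sigma-\gamma\|^2=\langle\gamma,\sigma\rangle+\langle\gamma,\sigma-\gamma\rangle\ge0.$$

So $T_1$ is $G$-nonexpansive. Here $\Omega=\ell_2\times\{0\}$, and there are edges from the solution $(-2e_0,0)$ to both $u$ and $P_\Omega u=(0,0)$.

By induction,

$$x_n=\Big(\sigma_n,\frac1{n+1}\Big),\qquad \sigma_n=-\frac1{n+1}\sum_{k=1}^nk\,g(1/k).$$

The vector $k\,g(1/k)$ has norm at most $\sqrt2$, its coordinates are nonnegative, and its $0$th coordinate is $1$. For $j\ge1$, its $j$th coordinate is $0$ if $k\ge2^j$, and is $k2^{-j}$ if $k\le2^{j-1}$. Hence $\sigma_n\rightharpoonup-e_0$. However, for $2^{j-1}\le n<2^j$,

$$\|\sigma_n+e_0\|\ge|\sigma_n(j)|\ge4^{-j}\sum_{k=1}^{2^{j-1}}k\ge\frac18.$$

So no subsequence converges strongly. ∎

*Example 4.3* (Continuity of the $T_i$ cannot be omitted.) Let $A=0$ and

$$C=\Big\{c_0e_0+\sum_{j\ge1}c_jz_j:\ c_j\ge0\text{ for all }j\ge0,\ \sum_jc_j<\infty\Big\}\subseteq\ell_2.$$

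Let $(x,y)\in C\times C$ be an edge when $y-x\in C$, and put

$$T_1\Big(c_0e_0+\sum_{j\ge1}c_jz_j\Big)=\sum_{j\ge1}c_jz_{j+1},\qquad u=z_1.$$

An edge joins the unique solution to $u$, but $\{x_n\}$ converges to a point that is not a solution.

*Solution.* The cone $C$ is given by $x(j)\ge0$ for $j\ge1$ and $\sum_{j\ge1}x(j)\le x(0)$, so it is closed. The coefficients $c_j$ are determined by the point. The mapping $T_1$ is additive, positively homogeneous and does not increase norms, so it is $G$-nonexpansive. We have $\Omega=\{0\}$ and $(0,u)\in E(G)$. However,

$$x_n=\frac{z_1+\dots+z_{n+1}}{n+1}\to e_0\notin\Omega.\qquad∎$$

*Example 4.4* (Edge preservation by $Q$ cannot be omitted.) Let $C=H=\mathbb R^2$, let the edges be given by the coordinatewise order, and put

$$T_1=I,\qquad A(s,t)=(s+2t,\,2s+t),\qquad u=(1,0),\qquad 0<\lambda<\tfrac29.$$

An edge joins the unique solution to $u$, but $\{x_n\}$ is unbounded.

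*Solution.* If $v$ has nonnegative coordinates, then $\langle Av,v\rangle\ge\|v\|^2\ge\frac19\|Av\|^2$. So $A$ is $G$-$\frac19$-inverse strongly monotone. Also $\Omega=\{0\}$ and $(0,u)\in E(G)$. The difference $d_n=x_n(1)-x_n(2)$ satisfies $d_0=1$ and

$$d_{n+1}=(1+\lambda)\big(\beta_n+(1-\beta_n)d_n\big).$$

Since $\beta_n\to0$, it follows that $d_n\to\infty$. ∎
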